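# Stable Learners for Rule Model Enumeration: Greedy Is Optimal under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Hara and Ishihata (2018) turn a rule learner into an enumeration algorithm with the same approximation ratio. They require the learner to be *stable*: deleting candidate rules that it did not use must not change its output. In this study, we ask how accurate an efficient stable learner can be. We consider deterministic learners that evaluate a submodular objective polynomially many times. For monotone objectives under a matroid constraint, we prove that the best ratio is exactly the greedy ratio $1/2$, although $1-1/e-\varepsilon$ is attainable without stability. For $p$ matroids, it is exactly $1/(p+1)$. Under a knapsack constraint with integer budget $K$, the best ratio drops from $1-1/e$ to $K^{-1/2+o(1)}$. For non-monotone objectives under a matroid constraint, no constant ratio is possible. The bounds are unconditional. The matroid bounds use a parity argument from the theory of distributed computing.

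## 1 Introduction

**Background and Motivation** Several rule models often explain a dataset about equally well, and users may want to compare them. Hara and Ishihata (2018) enumerate such models by calling a learner on smaller and smaller sets of candidate rules. Their guarantee assumes that the learner (i) is $\alpha$-approximate and (ii) keeps its output when unused candidates are deleted. We call the second property *stability*.

Stability looks like a tie-breaking convention. It holds for exact optimization and for the greedy method whenever ties are broken in a fixed order. In particular, it costs nothing for their main example, a coverage objective under a cardinality constraint.

Their exact algorithm, however, covers general submodular objectives and also matroid and knapsack constraints. These constraints arise when we allow one rule from each group of alternatives, or bound the total length of the rules. The best approximation algorithms here use local search, rounding, or a comparison of several solutions, and unused candidates can influence all of these. It is therefore natural to ask whether equally accurate stable algorithms exist.

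**Contributions** We show that they do not.

1. We prove a structural theorem on stable learners that make few queries (Section 4).
2. We deduce that the greedy method is optimal among efficient stable learners for monotone objectives under any fixed number of matroids. For non-monotone objectives, we rule out every constant ratio (Section 4).
3. For knapsack constraints, we give a stable learner with ratio $1/(2\sqrt K+4)$ and prove that the exponent is optimal (Section 5).
4. We observe that, for monotone objectives, enumeration can avoid these losses by giving up stability (Section 6).

We note that stability appears in other areas. It is the irrelevance of rejected contracts in matching theory (Aygün and Sönmez 2013), and is related to loser-independence in mechanism design (Chekuri and Gamzu 2009). It is also the first condition on the nice algorithms of Mirrokni and Zadimoghaddam (2015). Barbosa et al. (2016) obtain a related property for continuous greedy by reporting a set of relevant elements larger than the solution. These studies construct or use stable algorithms. We know of no earlier query lower bound separating stable submodular maximization from the unrestricted problem. "Consistent" submodular maximization (Dütting et al. 2024; Fu, Zhang, and Tao 2026) is a different requirement, which limits the number of changes per insertion.

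The closest lower bounds concern online algorithms (Kapralov, Post, and Vondrák 2013) and truthful mechanisms (Dobzinski 2011; Dughmi and Vondrák 2011). They do not apply here, because a stable learner sees its whole input and need not maximize the objective over a fixed range.

**Settings and Notations** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$, and $\mathbb I(\cdot)$ is the indicator function. We identify a rule set with its support, which is a set of candidates. The *marginal* of $e\notin X$ is $f(e|X)=f(X\cup\{e\})-f(X)$. A function is monotone if all marginals are nonnegative. It is submodular if all *second differences* $f(e|X\cup\{e'\})-f(e|X)$ are nonpositive. An *objective* is a nonnegative submodular function with $f(\emptyset)=0$.

## 2 Preliminaries

**Matroid Constraints** In a *$p$-partition constraint*, each candidate has a vector of $p$ labels. Two distinct candidates *conflict* if their vectors agree in some coordinate, and a set is feasible if it contains no conflict. This is an intersection of $p$ partition matroids, so our lower bounds also apply to general matroids.

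For monotone objectives under $p$ matroids, the greedy method has ratio $1/(p+1)$ (Fisher, Nemhauser, and Wolsey 1978). It is stable, since deleting a candidate that is never picked changes no step. Without stability, deterministic polynomial-time algorithms achieve $1-1/e-\varepsilon$ for $p=1$ (Buchbinder and Feldman 2024a) and $1/(p+\varepsilon)$ for fixed $p\ge2$ (Lee, Sviridenko, and Vondrák 2010). For non-monotone objectives and $p=1$, they achieve $1/e-\varepsilon$ (Buchbinder and Feldman 2024b).

**Knapsack Constraints** Each candidate has a length $\ell(e)\in[K]$, and a set is feasible if its total length is at most $K$. For monotone objectives, a deterministic polynomial-time algorithm achieves $1-1/e$ (Sviridenko 2004).

**Enumeration** The approximate algorithm of Hara and Ishihata (2018) follows Lawler (1972). It keeps triples $(m,S,F)$ in a heap ordered by $f(m)$, starting from $(\mathtt{Alg}(T),T,\emptyset)$, where $T$ is the set of all candidates. When it extracts a triple, it reports $m$ if $m$ is new. Then, for each $e\in m\setminus F$ in turn, it inserts $(\mathtt{Alg}(S\setminus\{e\}),S\setminus\{e\},F)$ and adds $e$ to $F$.

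## 3 Problem Formulation

A *learner* is a deterministic algorithm. It receives a finite set $S$ of candidates, each with a distinct index in $\mathbb N$ and with its labels or length. It may query the objective $f$ on any subset of $S$, feasible or not, and it returns a feasible set $\mathtt{Alg}(f,S)\subseteq S$. Running it on $S'\subseteq S$ means giving it the instance restricted to $S'$.

We let $q(n)\ge1$ be a nondecreasing bound on the number of queries on instances with at most $n$ candidates. Computation between queries is unlimited.

**Assumption 1** (Hara and Ishihata 2018)**.** On every instance of the class under consideration:

(i) The value of $\mathtt{Alg}(f,S)$ is at least $\alpha$ times the optimum.

(ii) If $\mathtt{Alg}(f,S)\subseteq S'\subseteq S$, then $\mathtt{Alg}(f,S')=\mathtt{Alg}(f,S)$.

**Problem 2** (Price of Stability)**.** Find the largest $\alpha$ for which Assumption 1 can hold with polynomial $q$.

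Table 1 summarizes the answers.

Table 1: Ratios of deterministic learners with polynomially many queries.

| Objective | Constraint | Attainable without (ii) | Best possible with (ii) |
|---|---|---|---|
| Monotone | One matroid | $1-1/e-\varepsilon$ | $1/2$ (Theorem 6) |
| Monotone | $p\ge2$ matroids | $1/(p+\varepsilon)$ | $1/(p+1)$ (Theorem 6) |
| Non-monotone | One matroid | $1/e-\varepsilon$ | $O(\sqrt{\log n/n})$ (Theorem 7) |
| Monotone | Knapsack | $1-1/e$ | $K^{-1/2+o(1)}$ (Theorems 8, 10) |

## 4 Stable Learners under Matroid Constraints

The greedy method is easy to mislead. We make all sets of fewer than $t$ candidates uninformative, see which $t$ candidates it picks first, and choose an objective that punishes this choice. A general stable learner has no first picks, and it can query large sets before deciding anything. In this section, we show that it can nevertheless be caught by a *mixture* of such objectives.

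**A Parity Lemma** We use iterated immediate snapshots (Borowsky and Gafni 1993) and the pairing of executions that underlies the impossibility of set agreement (Attiya and Rajsbaum 2002; Attiya and Paz 2016). The construction is known, and we prove the form that we need.

**Lemma 3.** For every nonempty finite set $D$ and every $\eta>0$, there are a finite set $\Pi$ and probability distributions $w^\pi_Y$ on $D$, for $\pi\in\Pi$ and $Y\in D$, such that:

(a) $|\Pi|$ is odd.

(b) $\|w^\pi_Y-w^\pi_Z\|_1\le\eta$ for all $\pi,Y,Z$.

(c) For each $Z\in D$, there is an involution $\tau_Z$ of $\Pi$ with $w_Y^{\tau_Z\pi}=w_Y^\pi$ for all $Y\ne Z$. Moreover, $\tau_Z\pi\ne\pi$ whenever $w^\pi_Y(Z)>0$ for some $Y\ne Z$.

*Proof.* Let $\Pi$ consist of all sequences of $R$ *rounds*, where a round is an ordered partition of $D$ into nonempty blocks. In a round, $Y$ *sees* the members of its own block and of all earlier blocks. Initially, $Y$ holds the point mass at $Y$. In each round, all members simultaneously replace their distribution by the average of those held by the members they see. Let $w_Y^\pi$ be the final distribution of $Y$.

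(a) Reversing the blocks is an involution on ordered partitions with exactly one fixed point. Hence their number is odd, and so is its $R$-th power.

(b) The sets seen by two members in a round are nested. The average over the larger set is thus a convex combination of the average over the smaller set, with weight at least $1/|D|$, and of other old distributions. Each round therefore multiplies the diameter by at most $1-1/|D|$. We take $R$ sufficiently large.

(c) Call a round *silent* if its last block is $\{Z\}$. If all rounds are silent, set $\tau_Z\pi=\pi$. No other member then ever sees $Z$, so $w_Y^\pi(Z)=0$ for $Y\neq Z$.

Otherwise, modify the last round that is not silent. If $Z$ lies in a block $P$ with $|P|>1$, replace $P$ by $\{Z\}$ followed by $P\setminus\{Z\}$. If $\{Z\}$ is a block, merge it with the next block. These operations are mutually inverse, and the round remains non-silent. They do not change what any $Y\ne Z$ sees. All later rounds are silent, so only the final distribution of $Z$ can change. □

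**The Structural Theorem** Fix a set $V$ of $n$ candidates with a $p$-partition constraint. Fix integers $1\le t<n$ and $c\ge1$, and a real number $\Lambda\ge0$.

**Definition 4** (Admissibility)**.** An objective on $V$ is *admissible* if all its marginals are at least $-\Lambda$ and its value on every nonempty set is at least $\Lambda c$.

For $\Lambda=0$, admissible means monotone. Let $D=\{Z\subseteq V:|Z|\ge t\}$. Suppose that we have an admissible objective $u_Z$ for each $Z\in D$, and that all of them agree on sets of size less than $t$. In the applications, $u_Z$ punishes the choice of $Z$. For a distribution $w$ on $D$, write $u_w=\sum_Z w(Z)u_Z$, which is again admissible.

**Theorem 5.** Let a learner satisfy Assumption 1(ii) on all objectives, or on all monotone objectives if $\Lambda=0$. Suppose that $q(2n)<2^c$. Then there are an indexing of $V$, an admissible objective $f$, and a distribution $w$ on $D$ with $\|f-u_w\|_\infty\le1/2$, such that $B=\mathtt{Alg}(f,V)$ satisfies

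$$|B|<t,\quad\text{or}\quad |Z\setminus B|<c\ \text{ for every } Z \text{ with } w(Z)>0. \tag{1}$$

*Proof.* **Step 1: A finite family of objectives.** Let $\delta=1/(16n^2)$ and $\omega(X)=|X|(4n-|X|)$. On any ground set of size at most $2n$, the marginals of $\omega$ are at least $1$ and its second differences equal $-2$.

Let $H\ge1$ bound all values of all $u_Z$, and apply Lemma 3 with $\eta=\delta/(4H)$. For $\pi\in\Pi$, define

$$g^\pi(X)=u_{w^\pi_X}(X)+\delta\omega(X),\qquad f^\pi=g^\pi+\delta\omega.$$

For $|X|<t$, the term $u_{w^\pi_X}(X)$ means the common value of the $u_Z(X)$. Thus each set is evaluated using its own distribution. By Lemma 3(b), for every $Y\in D$,

$$\|g^\pi-u_{w^\pi_Y}-\delta\omega\|_\infty\le\delta/4. \tag{2}$$

This error changes a marginal by at most $\delta/2$ and a second difference by at most $\delta$. The term $\delta\omega$ absorbs these changes and the change in value. Hence $g^\pi$ and $f^\pi$ are admissible. Since $\omega\le3n^2$ on $V$, we also have

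$$\|f^\pi-u_{w^\pi_Y}\|_\infty\le 6\delta n^2+\delta/4\le1/2. \tag{3}$$

**Step 2: Removing the dependence on indices.** We use Ramsey's theorem in the manner of Yao (1981). Order $V$ as $v_1,\dots,v_n$. Every $n$-subset of $\mathbb N$ gives an increasing indexing of $V$. Color it by the resulting tuple $(\mathtt{Alg}(f^\pi,V))_{\pi\in\Pi}$ of subsets of $V$. There are finitely many colors, so there are indices $i_1<\dots<i_{2n}$ whose $n$-subsets all have the same color $(B^\pi)_{\pi\in\Pi}$. We give $v_j$ the index $i_{2j-1}$.

**Step 3: Values far from the output are irrelevant.** We claim that, for $Z\in D$ and $\pi'=\tau_Z\pi$,

$$|Z\setminus B^\pi|\ge c\ \Longrightarrow\ B^{\pi'}=B^\pi. \tag{4}$$

By Lemma 3(c), $f^\pi$ and $f^{\pi'}$ agree except possibly at the single set $Z$. Let $\theta=f^{\pi'}(Z)-f^\pi(Z)$. Applying (2) to $\pi$ and $\pi'$ with some $Y\ne Z$ gives $|\theta|\le\delta/2$.

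Choose $E\subseteq Z\setminus B^\pi$ with $|E|=c$. For each $v_j\in E$, add a *twin* with the same labels and with index $i_{2j}$. Let $V^+$ be the enlarged set, and let $\rho:V^+\to V$ fix $V$ and send each twin to its original. Define

$$f^+(X)=g^\pi(\rho X)-\Lambda\big(|X|-|\rho X|\big)+\delta\omega(X).$$

The function $g^\pi+\Lambda|\cdot|$ is monotone and submodular, and so is its composition with $\rho$. Subtracting $\Lambda|X|$ shows that $f^+-\delta\omega$ is submodular. It is nonnegative because $|X|-|\rho X|\le c$, and it is monotone if $\Lambda=0$. Thus $f^+$ belongs to the class on which the learner is stable. Because of the term $\delta\omega$, it stays in this class if one value on a nonempty set is changed by at most $\delta/2$.

A *copy* of $V$ is obtained from $V^+$ by keeping exactly one member of each twin pair. On each copy, $f^+$ equals $f^\pi$ under the identification $\rho$. By Step 2 and $B^\pi\cap E=\emptyset$, the learner returns $B^\pi$ on every copy. Twins conflict, so the feasible set $\mathtt{Alg}(f^+,V^+)$ lies in some copy. Stability gives

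$$\mathtt{Alg}(f^+,V^+)=B^\pi.$$

Each of the $2^c$ copies contains one set corresponding to $Z$, and these sets are distinct because $E\subseteq Z$. Since $q(2n)<2^c$, one of them, say $Z^*$ in the copy $V^*$, is not queried in the run on $(f^+,V^+)$.

Now add $\theta$ to the value at $Z^*$. The run on $V^+$ is unchanged and returns $B^\pi\subseteq V^*$. By stability, the learner also returns $B^\pi$ on $V^*$. The modified objective on $V^*$ is $f^{\pi'}$, which proves (4).

**Step 4: Parity.** If $|B^\pi|<t$ for some $\pi$, take $f=f^\pi$ and any $w=w_Y^\pi$. Otherwise, every $B^\pi$ belongs to $D$, and we can define $w^\pi=w^\pi_{B^\pi}$. By (3), it suffices to find $\pi$ for which $B^\pi$ and $w^\pi$ satisfy (1).

Suppose that there is none. Fix an order on $D$, and let $Z(\pi)$ be the first $Z$ with $w^\pi(Z)>0$ and $|Z\setminus B^\pi|\ge c$. Note that $Z(\pi)\ne B^\pi$. Put $\pi'=\tau_{Z(\pi)}\pi$.

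By Lemma 3(c), $\pi'\ne\pi$. By (4), $B^{\pi'}=B^\pi$, and then Lemma 3(c) gives $w^{\pi'}=w^\pi$. Hence $Z(\pi')=Z(\pi)$. The map $\pi\mapsto\pi'$ is therefore an involution without fixed points, which is impossible because $|\Pi|$ is odd. □

**Applications** We first show that the greedy ratio cannot be improved.

**Theorem 6.** Fix $p\ge1$ and $\varepsilon>0$. If a learner satisfies Assumption 1 with $\alpha=1/(p+1)+\varepsilon$ for monotone objectives under $p$-partition constraints, then $q(n)\ge2^{\Omega(n^{1/p})}$.

*Proof.* Take integers $r\ge4$ and $c\ge1$, and set

$$t=rc,\quad s=t-c,\quad N=p^2rt,\quad V=[N]^p\times[r],\quad \Lambda=0.$$

The first $p$ coordinates of a candidate are its labels. Here $n=r(p^2r^2c)^p$. Suppose that $q(2n)<2^c$.

For $Z\in D$, choose a feasible set $J_Z$ of size $s$, inside $Z$ whenever possible. Let $C_Z$ consist of the candidates outside $J_Z$ that conflict with a member of $J_Z$. Define

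$$u_Z(X)=|X\cap C_Z|+\min(|X\setminus C_Z|,\,t).$$

These functions are monotone and submodular, and they equal $|X|$ for $|X|\le t$. Let $f,w,B$ be given by Theorem 5.

*Value of the output.* If $|B|<t$, then $u_w(B)<t$. Otherwise, consider any $Z$ with $w(Z)>0$. By (1), the feasible set $Z\cap B$ has more than $s$ members. Thus $J_Z\subseteq Z$ and $|J_Z\setminus B|<c$. Since $B$ is feasible, every member of $B\cap C_Z$ conflicts with a member of $J_Z\setminus B$, and each of the latter conflicts with at most $p$ members of $B$. Hence $u_Z(B)\le t+pc$. In both cases,

$$f(B)\le(r+p+1)c.$$

*Value of the optimum.* Choose permutations $\sigma_1,\dots,\sigma_p$ of $[N]$ and numbers $z_1,\dots,z_N\in[r]$, all uniformly and independently. The set

$$O=\{(\sigma_1(i),\dots,\sigma_p(i),z_i):i\in[N]\}$$

is feasible, and its $i$-th member is uniform in $V$. Every $J_Z$ uses exactly $s$ labels in each coordinate, so

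$$\mathbb E|O\cap C_Z|=N\Big(1-\big(1-\tfrac sN\big)^p\Big)-\frac{Ns}{n}\ge ps-\frac{p^2s^2}{2N}-\frac sr\ge ps-\frac{3c}2.$$

We also always have $|O\setminus C_Z|\ge N-ps\ge t$. Averaging over $w$ gives

$$\mathbb E f(O)\ge t+ps-\frac{3c}2-\frac12\ge\big((p+1)r-p-2\big)c.$$

It follows that $\alpha\le(r+p+1)/((p+1)r-p-2)$. This is false for a sufficiently large $r=r(p,\varepsilon)$. For that $r$, we conclude that $q\big(2r(p^2r^2c)^p\big)\ge2^c$ for every $c$. □

Without monotonicity, the loss is unbounded.

**Theorem 7.** Let a learner satisfy Assumption 1(ii) for all objectives under 1-partition constraints. Its ratio on instances with $n$ candidates is at most $36\sqrt{c/n}$, where $c=\lfloor\log_2q(2n)\rfloor+1$.

*Proof.* We may assume $c\le n/4$, as the bound is trivial otherwise. Give the $n$ candidates distinct labels, so that all subsets of $V$ are feasible. Set $t=\lceil\sqrt{nc}\rceil$ and $\Lambda=n/t$. Then $2\le t<n$ and $\Lambda c\le t$.

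For $Z\in D$, choose $J_Z\subseteq Z$ of size $t$. With $a=|X\cap J_Z|$ and $b=|X\setminus J_Z|$, define

$$u_Z(X)=a+b-\frac at(b-t)_++\Lambda c\,\mathbb I(X\ne\emptyset).$$

The product $a(b-t)_+$ has nonnegative second differences, so $u_Z$ is submodular. Its marginals are at least $-\Lambda$, and its values on nonempty sets are at least $\Lambda c$. For $|X|<t$, it does not depend on $Z$. Let $f,w,B$ be given by Theorem 5.

If $|B|<t$, then $u_w(B)\le2t$. Otherwise, for $X=B$ and $w(Z)>0$, condition (1) gives $a>t-c$, and so

$$u_Z(B)=a+\min(b,t)+\Big(1-\frac at\Big)(b-t)_++\Lambda c\le2t+2\Lambda c\le4t.$$

Hence $f(B)\le4t+1/2\le9\sqrt{nc}$.

For a uniformly random subset $O\subseteq V$, the counts $a$ and $b$ are independent. For every $Z$, we obtain

$$\mathbb E u_Z(O)\ge\mathbb E[a+b-ab/t]=(n+t)/4.$$

The optimum of $f$ is therefore at least $(n+t)/4-1/2\ge n/4$. □

## 5 Stable Learners under Knapsack Constraints

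A standard method for a knapsack constraint returns the better of a greedy solution and the best singleton. It is not stable: when the singleton wins, deleting an unused candidate can improve the greedy solution. Algorithm 1 avoids this by comparing only singleton values. We call a candidate *short* if $\ell(e)\le K/3$, and break all ties by the smallest index.

**Algorithm 1** Stable Knapsack Learner

```
1: If S is empty, return ∅.
2: h ← the candidate with the largest singleton value.
3: If no candidate is short, return {h}.
4: d ← the short candidate with the largest singleton value.
5: If f({h}) ≥ √K · f({d}), return {h}.
6: X ← {d}
7: while ℓ(X) ≤ 2K/3 and some short candidate is outside X do
8:     Add to X the short e ∉ X that maximizes f(e|X)/ℓ(e).
9: return X
```

**Correctness** The output is feasible because only short candidates are added in line 8.

**Theorem 8.** For monotone objectives, Algorithm 1 satisfies Assumption 1 with $\alpha=1/(2\sqrt K+4)$ and makes $O(n^2)$ queries.

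*Proof.* There are at most $n$ iterations, each with $O(n)$ queries.

*Stability:* Suppose that $\{h\}$ is returned in line 3 or 5. Deleting other candidates keeps $h$ best and cannot raise the best short value, so $\{h\}$ is returned again. Suppose instead that $X$ is returned in line 9. Deleting unused candidates keeps $d$ and cannot raise the best singleton value. The test in line 5 fails again, and the loop makes the same choices.

*Ratio:* Let $O$ be the short part of an optimal set. That set has at most two other members, so the optimum is at most $2f(\{h\})+f(O)$. If the algorithm stops in line 3, then $O=\emptyset$. If it stops in line 5, then $f(O)\le Kf(\{d\})\le\sqrt Kf(\{h\})$. The bound follows in both cases.

Otherwise, $f(\{h\})\le\sqrt Kf(X)$, and it suffices to show $f(O)\le4f(X)$. We may assume $f(O)>f(X)$. Then some short candidate was not chosen, so the loop added total length more than $K/3$. By submodularity and monotonicity, each step gained at least $(f(O)-f(X))/K$ per unit length. Thus $f(X)\ge(f(O)-f(X))/3$. □

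**Optimality** Twins do not conflict under a knapsack constraint, so we need a different argument. We force the learner to choose one long rule. We then repeatedly delete half of the short rules while making the other half more valuable, without the learner noticing. Hiding a bisection is the technique of Feige, Mirrokni, and Vondrák (2011). Amplification along nested bisections was used by Dughmi and Vondrák (2011) for truthful mechanisms.

Fix $\gamma\in(0,1/4)$ and $t\ge1$. Let $\kappa=\gamma^2/64$ and $\lambda_i=t^{1-2\gamma}(1+\kappa)^i$, and define

$$\varphi_i(s)=\int_0^s\min\big(x^{-\gamma},\,\lambda_ix^{\gamma-1}\big)\,dx.$$

All $\varphi_i$ with $i\ge0$ agree on $[0,t]$.

**Lemma 9.** For each $i\ge0$, there is a function $G$ on $[0,\infty)^2$ such that:

(a) $G(a,0)=\varphi_{i+1}(a)$.

(b) $G(a,b)=\varphi_i(a+b)$ if $a+b\le t$ or $b\ge(a+b)/4$.

(c) For disjoint sets $A,A'$, the function $X\mapsto G(|X\cap A|,|X\cap A'|)$ is a monotone objective.

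*Proof.* Write $\varphi=\varphi_i$, $\psi=\varphi_{i+1}$, $\Delta=\psi-\varphi$, $s=a+b$, and $z=b/s$. Let $\chi(z)=(1-4z)_+^2$, and set

$$G(a,b)=\varphi(s)+\Delta(s)\chi(z),\qquad G(0,0)=0.$$

Properties (a) and (b) are immediate.

For (c), note that $x^{1-\gamma}\varphi'(x)$ is nondecreasing, which gives $\varphi(s)\le s\varphi'(s)/\gamma$. Consequently,

$$0\le\Delta'\le\kappa\varphi',\qquad 0\le\Delta\le\kappa s\varphi'/\gamma.$$

Where they exist, both $\varphi''$ and $\psi''$ are at most $-\gamma\varphi'/s$. On $[0,1]$, we have $0\le\chi\le1$, $|\chi'|\le8$, and $|\chi''|\le32$. For $x,y\in\{a,b\}$, the partial derivatives of $z$ satisfy $|z_x|\le1/s$ and $|z_{xy}|\le2/s^2$. Therefore,

$$G_x=\varphi'+\Delta'\chi+\Delta\chi'z_x\ge\varphi'\,(1-8\kappa/\gamma)\ge0,$$

and

$$\begin{aligned}G_{xy}&=(1-\chi)\varphi''+\chi\psi''+\Delta'\chi'(z_x+z_y)+\Delta(\chi''z_xz_y+\chi'z_{xy})\\&\le\frac{\varphi'}s\Big(-\gamma+16\kappa+\frac{48\kappa}\gamma\Big)\le0.\end{aligned}$$

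The function $G$ is continuous, and its first derivatives are continuous away from the origin. On each axis-parallel line, the formula for $G_{xy}$ holds at all but finitely many points. Thus $G_a$ and $G_b$ are nonnegative and nonincreasing in both variables. Integrating them over unit segments proves (c). □

**Theorem 10.** For each $\gamma\in(0,1/4)$, there is a constant $C$ with the following property. Let $K\ge2$ and $t\ge1$. If a learner satisfies Assumption 1 for monotone objectives with budget $K$, and $q(K^C)<e^{t/8}$, then

$$\alpha\le\gamma^{-1/2}(t/K)^{1/2-\gamma}.$$

In particular, polynomial $q$ implies $\alpha\le K^{-1/2+o(1)}$.

*Proof.* Let $L=\lceil\ln K/\ln(1+\kappa)\rceil$. Choose an integer $C$, depending only on $\gamma$, with $2^LK+1\le K^C$. Put

$$M=\sqrt{\varphi_0(K)\varphi_L(K)},\qquad\beta=\sqrt{\varphi_0(K)/\varphi_L(K)}.$$

We have $\varphi_0(K)\le t^{1-2\gamma}K^\gamma/\gamma$. Since $\lambda_L\ge K$, we also have $\varphi_L(K)\ge K^{1-\gamma}$. It therefore suffices to prove $\alpha\le\beta$. Suppose that $\alpha>\beta$.

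Take a candidate $h$ of length $K$ and a set $U_0$ of $2^LK$ candidates of length one. We construct $U_0\supset U_1\supset\dots\supset U_L$, halving the size each time, such that the learner returns $\{h\}$ on $U_i\cup\{h\}$ with the objective

$$f_i(X)=\varphi_i(|X\cap U_i|)+M\,\mathbb I(h\in X).$$

This holds for $i=0$, because every feasible set other than $\{h\}$ has value at most $\varphi_0(K)=\beta M<\alpha M$.

Given $U_i$, choose a uniformly random half $U_{i+1}$. With $G$ from Lemma 9, let

$$g(X)=G\big(|X\cap U_{i+1}|,\,|X\cap(U_i\setminus U_{i+1})|\big)+M\,\mathbb I(h\in X).$$

Consider a query $X$ in the run on $f_i$, and put $s=|X\cap U_i|$. We can have $g(X)\ne f_i(X)$ only if $s>t$ and fewer than $s/4$ of these $s$ candidates lie outside $U_{i+1}$. By Hoeffding's inequality for sampling without replacement, this has probability at most $e^{-t/8}$.

By the union bound, some choice of $U_{i+1}$ leaves all answers unchanged, so the learner returns $\{h\}$ on $g$. The restriction of $g$ to $U_{i+1}\cup\{h\}$ is $f_{i+1}$, and stability completes the induction.

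Finally, $U_L$ is feasible and $f_L(U_L)=M/\beta$, whereas the output has value $M$. This contradicts $\alpha>\beta$. For the last statement, take $t=O_\gamma(\log K)$ and let $\gamma$ be arbitrarily small. □

## 6 Consequences for Enumeration

Table 1 limits the guarantee that an efficient learner can provide through Assumption 1. For monotone objectives, a simple change avoids this limit. Take any $\alpha$-approximate learner, and extend each of its outputs to a maximal feasible subset of $S$. This preserves the ratio and needs no further queries. Lawler's partition argument then applies without stability.

**Proposition 11.** With such a learner, the enumeration algorithm of Section 2, run until the heap is empty, reports every feasible set. If it reports $m$ before $m'$, then $f(m)\ge\alpha f(m')$.

*Proof.* Fix a feasible set $m'$. The root triple satisfies $F\subseteq m'\subseteq S$. Consider any triple $(m'',S,F)$ with this property. If $m''\subseteq m'$, maximality gives $m''=m'$. Otherwise, let $e$ be the first member of $m''\setminus m'$ processed by the loop. The child that deletes $e$ again has the property, with a smaller $S$. This path must reach $m'$.

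Until $m'$ is reported, some triple $(m'',S,F)$ on this path is in the heap just before each extraction. Hence $f(m)\ge f(m'')\ge\alpha f(m')$. □

Thus the ratios for monotone objectives in the third column of Table 1 are available for enumeration. The resulting list also contains models with redundant rules.

## 7 Conclusion

We have shown that requiring a learner to ignore unused candidates has a substantial price. For monotone submodular objectives, it removes every constant improvement over the greedy method under matroid constraints, and reduces the ratio to $K^{-1/2+o(1)}$ under a knapsack constraint. For non-monotone objectives under a matroid constraint, it excludes every constant ratio.

Our bounds concern deterministic learners that access the objective through its values on the current candidates. Three cases remain open: randomized learners that are stable for each fixed seed, explicitly given coverage objectives, and non-monotone objectives without constraints.

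## References

Attiya, H., and Paz, A. 2016. Counting-based impossibility proofs for set agreement and renaming. *Journal of Parallel and Distributed Computing* 87.

Attiya, H., and Rajsbaum, S. 2002. The combinatorial structure of wait-free solvable tasks. *SIAM Journal on Computing* 31(4).

Aygün, O., and Sönmez, T. 2013. Matching with contracts: Comment. *American Economic Review* 103(5).

Barbosa, R.; Ene, A.; Nguyen, H. L.; and Ward, J. 2016. A new framework for distributed submodular maximization. In *FOCS*.

Borowsky, E., and Gafni, E. 1993. Generalized FLP impossibility result for t-resilient asynchronous computations. In *STOC*.

Buchbinder, N., and Feldman, M. 2024a. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. *arXiv:2408.03583*.

Buchbinder, N., and Feldman, M. 2024b. Extending the extension: Deterministic algorithm for non-monotone submodular maximization. *arXiv:2409.14325*.

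Chekuri, C., and Gamzu, I. 2009. Truthful mechanisms via greedy iterative packing. In *APPROX*.

Dobzinski, S. 2011. An impossibility result for truthful combinatorial auctions with submodular valuations. In *STOC*.

Dughmi, S., and Vondrák, J. 2011. Limitations of randomized mechanisms for combinatorial auctions. In *FOCS*.

Dütting, P.; Fusco, F.; Lattanzi, S.; Norouzi-Fard, A.; and Zadimoghaddam, M. 2024. Consistent submodular maximization. *arXiv:2405.19977*.

Feige, U.; Mirrokni, V. S.; and Vondrák, J. 2011. Maximizing non-monotone submodular functions. *SIAM Journal on Computing* 40(4).

Fisher, M. L.; Nemhauser, G. L.; and Wolsey, L. A. 1978. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8.

Fu, S.; Zhang, Q.; and Tao, D. 2026. A sharp barrier of consistent submodular maximization: Any improvement over $2-\sqrt2$ entails exponential queries or linear recourse. *arXiv:2609.09986*.

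Hara, S., and Ishihata, M. 2018. Approximate and exact enumeration of rule models. In *AAAI*.

Kapralov, M.; Post, I.; and Vondrák, J. 2013. Online submodular welfare maximization: Greedy is optimal. In *SODA*.

Lawler, E. L. 1972. A procedure for computing the k best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science* 18(7).

Lee, J.; Sviridenko, M.; and Vondrák, J. 2010. Submodular maximization over multiple matroids via generalized exchange properties. *Mathematics of Operations Research* 35(4).

Mirrokni, V., and Zadimoghaddam, M. 2015. Randomized composable core-sets for distributed submodular maximization. In *STOC*.

Sviridenko, M. 2004. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters* 32(1).

Yao, A. C. 1981. Should tables be sorted? *Journal of the ACM* 28(3).
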